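# THE PRICE OF ADAPTIVE DESIGN FOR CONFIDENCE BANDS: A SEQUENTIAL DKW INEQUALITY WITH ASYMPTOTICALLY SHARP CRITICAL VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Confidence-band ambiguity sets for robust experimental design pool outcomes across designs, and their coverage proof assumes that the designs ignore earlier outcomes. We determine the cost of dropping this assumption for scalar outcomes. Let $\Delta_n$ be $\sqrt n$ times the uniform distance between the empirical distribution function of $n$ outcomes and the average true distribution function at the chosen designs. Suppose all outcome densities lie below a function of integral $A$; for $K$ designs one can take $A=K$. For every policy and every $n$, we prove that $\Delta_n\le\lambda(\log A,\log(1/\alpha))+40$ with probability at least $1-\alpha$, where

$$\lambda(a,b)=\max_{0\le\rho\le1}\left\{\sqrt{\frac{(1-\rho^2)a}{6}}+\sqrt{\frac{(1+2\rho)b}{6}}\right\}.\tag{1}$$

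In the worst case this is sharp up to a factor $1+o(1)$ whenever $\alpha\le1/2$ and $1\ll\log(A/\alpha)\ll n$. At a fixed level in this regime, $K$ designs therefore have critical value $(1+o(1))\sqrt{(\log K)/6}$. A band $l\le q\le u$ with $\int l<1$ fixed has critical value $(1+o(1))\sqrt{(1-(\int l)^3)(\log\int u)/6}$. For unimodal densities on $[-1,1]$ with a common mode and height at most $H$, $\log\log H$ replaces $\log A$. For positive densities with monotone likelihood ratio, adaptivity costs at most an additive constant.

## 1 INTRODUCTION

Sequential Bayesian Experimental Design (BED) uses past outcomes to choose the next experiment (Rainforth et al., 2024). When the likelihood may be wrong, the experimenter needs statements about the true data-generating process (DGP) that do not rely on it. Anonymous (2027), building on Chen et al. (2022), proposes to pool outcomes from different designs, bound the true probabilities of data-dependent bins, and turn these bounds into a confidence-band ambiguity set.

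The coverage proof in that work assumes i.i.d. designs and conditions on them. Neither step is available once designs react to outcomes. This is a real obstruction. A policy can locate a chance fluctuation of the empirical distribution function and concentrate later experiments around it. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality then fails. We ask:

*How wide must a confidence band be to keep its stated level under every sequential design policy?*

We make three contributions.

- **Finite-sample coverage.** We prove a DKW inequality for all policies and sample sizes. It depends on the DGP through one number, the spread of an envelope of its densities (Theorem 3.1). The spread is at most 3 for every positive family with monotone likelihood ratio.
- **Sharp critical values.** We construct policies that attain (1) to first order when $\alpha\le1/2$ and $1\ll\log(K/\alpha)\ll n$ (Theorem 3.4). At a fixed level, the resulting band needs asymptotically one third of the samples required by a Hoeffding union bound.
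- **The price of a given ambiguity set.** In the corresponding asymptotic regimes, we find the first-order critical value of every density band at a fixed level (Theorem 3.5), and of bounded unimodal outcomes centred at known modes (Theorem 3.6).

**Related work** For i.i.d. outcomes, $\mathbb P(\Delta_n>c)\le2e^{-2c^2}$ (Dvoretzky et al., 1956; Massart, 1990). Designs fixed in advance cost at most a further factor $e$ (Bretagnolle, 1981; see Périer et al., 2026). Under unrestricted adaptivity, even uniform convergence fails (Rakhlin et al., 2015). The closest positive result is that of Mineiro & Howard (2023), whose bands have width of order $\sqrt{\log(nA/\alpha)/n}$ under an envelope of mass $A$. We remove the dependence on $\log n$, find the exact leading term jointly in $A$ and $\alpha$, and allow envelopes of infinite mass. Appendix A.1 gives further comparisons and credits the ideas used.

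## 2 SEQUENTIAL EXPERIMENTAL DESIGN

An experiment with design $d\in\mathscr D$ returns an outcome in an open interval $\mathscr Y\subseteq\mathbb R$. The outcome has unknown density $q(y\mid d)$ and distribution function $Q(y\mid d)$. A *policy* chooses $d_t$ from the history, possibly with extra randomness, and then observes $y_t\sim q(\cdot\mid d_t)$. This includes any acquisition rule computed from any model, correct or not.

The *pooled DGP* after $n$ rounds is $\bar q_n=n^{-1}\sum_{t\le n}q(\cdot\mid d_t)$. Write $\bar Q_n$ for its distribution function and $\widehat F_n$ for the empirical one. Put

$$M_t(y)=\sum_{i\le t}\big(\mathbb 1\{y_i\le y\}-Q(y\mid d_i)\big),\qquad \Delta_n=\sqrt n\,\sup_y|\widehat F_n(y)-\bar Q_n(y)|=\sup_y\frac{|M_n(y)|}{\sqrt n}.$$

**Definition 2.1: Adaptive Critical Value.** For a class $\mathscr C$ of DGPs, $c_n(\mathscr C,\alpha)$ is the infimum of the numbers $c$ such that $\mathbb P(\Delta_n>c)\le\alpha$ for every DGP in $\mathscr C$ and every policy.

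Thus $c_n/\sqrt n$ is the least valid half-width of a constant-width band around $\widehat F_n$.

## 3 CONFIDENCE BANDS UNDER ADAPTIVE DESIGN

### 3.1 Ambiguity Set Construction

**Assumption 1 (Envelope and spread).** There are a locally integrable function $u$ on $\mathscr Y$ and a number $\Gamma\ge1$ such that, for every $d$,

$$q(\cdot\mid d)\le u\ \text{ a.e.},\qquad 4\int Q(y\mid d)\big(1-Q(y\mid d)\big)u(y)\,dy\le\Gamma .$$

The experimenter needs to know $\Gamma$, but not $u$.

**Theorem 3.1: Adaptive Coverage.** *Under Assumption 1, fix any policy, $n\ge1$ and $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$\max_{t\le n}\sup_y\frac{|M_t(y)|}{\sqrt n}\le\lambda\Big(\log\Gamma,\log\frac1\alpha\Big)+40.\tag{2}$$

*If $A=\int u<\infty$, the same holds with right-hand side*

$$\lambda\Big(\log(nA),\log\frac2\alpha\Big)+\frac1{\sqrt n}.\tag{3}$$

The constant 40 is not optimised, and (3) is the better bound at practical sample sizes. The maximum over $t$ allows early stopping.

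**Proposition 3.2: Values of the Spread.** *Assumption 1 holds in the following cases.*

1. *If $q\le u$ and $\int u=A$, take $\Gamma=A$. With $K$ designs, take $\Gamma=K$.*
2. *If all densities are supported on $[-1,1]$, unimodal with mode $0$, and bounded by $H\ge1$, take $\Gamma=2+2\log H$.*
3. *Suppose $y=f(d)+\varepsilon$, where $f$ is arbitrary and $\varepsilon$ is integrable with a fixed density bounded by $H$. Take $\Gamma=\max\{1,2H\,\mathbb E|\varepsilon-\varepsilon'|\}$, where $\varepsilon'$ is an independent copy.*
4. *If the densities are positive on $\mathscr Y$ and have monotone likelihood ratio for some total order on $\mathscr D$, take $\Gamma=3$.*

Case 2 arises from the shape assumptions of Anonymous (2027) after centring outcomes at their known modes and rescaling. Case 4 includes one-parameter exponential families with positive densities, whose parameter may be any unknown function of the design. There, (2) is at most $\sqrt{\log(1/\alpha)/2}+41$.

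**Corollary 3.3: Confidence-Band Ambiguity Set.** *Under Assumption 1, let $\mathscr S$ be a convex class of densities containing every $q(\cdot\mid d)$. Let $r\sqrt n$ equal the right-hand side of (2). Let $l_\alpha$ and $u_\alpha$ be the pointwise infimum and supremum of the densities in $\mathscr S$ whose distribution functions are uniformly within $r$ of $\widehat F_n$. Under every policy, $l_\alpha\le\bar q_n\le u_\alpha$ with probability at least $1-\alpha$.*

Indeed, on the event (2), $\bar q_n$ is one of these densities. The same event bounds the error of every bin mass by $2r$, including bins chosen from the data.

### 3.2 Optimality of the Critical Value

Let $\mathscr C_K$ be the class of DGPs with at most $K$ designs. From here on, parameters may depend on $n$ unless they are called fixed.

**Theorem 3.4: Price of Adaptivity.** *If $\alpha\le1/2$, $\log(K/\alpha)\to\infty$ and $\log(K/\alpha)=o(n)$, then*

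$$c_n(\mathscr C_K,\alpha)=(1+o(1))\,\lambda\Big(\log K,\log\frac1\alpha\Big).$$

*The same holds for the larger classes defined by $\int u\le K$ or by $\Gamma\le K$.*

At one extreme, $\lambda(0,b)=\sqrt{b/2}$ is Massart's value. At the other, $\lambda(a,0)=\sqrt{a/6}$.

The constant $1/6$ has a simple origin. If $U$ is uniform on $(0,1)$, then so is $\mathbb 1\{U\le x\}-x+U$ for every $x\in[0,1]$. After a term common to all thresholds is removed, each threshold therefore has variance $1/12$ per round. A policy exploits all of this variance by matching the next outcome distribution to its current belief about where the largest error will occur. For small $\alpha$, it is better to reserve a fraction $\rho$ of the outcome mass for enlarging the common term. This trade-off gives (1).

### 3.3 The Price of a Given Ambiguity Set

Let $\mathscr B(l,u)$ be the class of DGPs with $l\le q(\cdot\mid d)\le u$ for all $d$, where $0\le l\le u$ are integrable.

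**Theorem 3.5: Price of a Band.** *Fix $\alpha\in(0,1)$ and $\kappa\in[0,1)$. For any sequence of bands with $\int l=\kappa$, $A=\int u\to\infty$ and $\log A=o(n)$,*

$$c_n(\mathscr B(l,u),\alpha)=(1+o(1))\sqrt{\frac{(1-\kappa^3)\log A}{6}}.$$

To first order, only the masses of the two bounding functions matter. Now let $\mathscr U_H$ be the class in case 2 of Proposition 3.2.

**Theorem 3.6: Price with a Known Mode.** *If $H\to\infty$, $\alpha\le1/2$ and $\log\log H+\log(1/\alpha)=o(n)$, then*

$$c_n(\mathscr U_H,\alpha)=(1+o(1))\,\lambda\Big(\log\log H,\log\frac1\alpha\Big).$$

A known mode thus makes the price of adaptivity very small, but does not make it bounded.

## 4 CONCLUSION

We proved a finite-sample DKW inequality for adaptive experiments with finite spread. Its critical value is sharp to first order when $\alpha\le1/2$ and $1\ll\log(\Gamma/\alpha)\ll n$. It gives valid ambiguity sets for the pooled DGP without independent designs or smoothness in the design.

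The results concern scalar outcomes, equal weights and a level chosen in advance. The lower bounds are asymptotic and worst-case over the stated classes. Passing from the pooled DGP to a single design still requires a bias bound, such as Hölder continuity. We have not determined the second-order terms or the sharp constants for multivariate outcomes.

## A APPENDIX

### A.1 Related works

**Smoothed adversaries.** An envelope of mass $A$ is the smoothness condition of Haghtalab et al. (2021) and Block et al. (2022), with parameter $1/A$. The former prove regret bounds for general VC classes that already suggest the order $\sqrt{\log A}$, so we do not claim that order as new. The bands of Mineiro & Howard (2023) hold at all times and do not require knowledge of $A$, which ours do not offer. To our knowledge, the function (1), the constant in Theorem 3.5 and the spread condition are new.

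**Techniques.** The fractional moment in Lemma 1 follows Gallager (1965). Removing a common term is related to the centring of Watson (1961). The last step of the coverage proof is martingale chaining with brackets, as in van de Geer (1995). The policy in Lemma 5 adapts posterior matching (Horstein, 1963; Shayevitz & Feder, 2011). The envelope construction in Corollary 3.3 is that of Hengartner & Stark (1995).

### A.2 Proof for the coverage theorem

Lemma 1 is the key one-step inequality. Lemma 2 applies it to finitely many thresholds. Lemma 3 controls any number of thresholds or cells whose variances are small.

Put

$$s_\rho=\frac{1-\rho^2}{12},\qquad v_\rho=\frac{1+2\rho}{12},\qquad \sigma_\rho^2=s_\rho+\rho v_\rho=\frac{1+\rho+\rho^2}{12}.$$

The objective in (1) is $\sqrt{2s_\rho a}+\sqrt{2v_\rho b}$, which is concave in $\rho$. For $(a,b)\ne(0,0)$, differentiation shows that its maximiser solves $bs_\rho=a\rho^2v_\rho$. For this $\rho$ there is $\tau>0$ with

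$$a=\tfrac12\tau^2s_\rho,\qquad b=\tfrac12\tau^2\rho^2v_\rho,\qquad \lambda(a,b)=\tau\sigma_\rho^2.\tag{4}$$

If $b>0$, then $\rho>0$ and

$$\lambda(a,b)^2=2\sigma_\rho^2(a+b/\rho).\tag{5}$$

By (1), $\lambda$ is continuous, nondecreasing and homogeneous of degree $1/2$. It also satisfies

$$\lambda(a,b)\ge\sqrt{(a+b)/6},\qquad \lambda(a,b+h)\le\lambda(a,b)+\sqrt{h/2}.\tag{6}$$

Throughout, $U$ is uniform on $(0,1)$ and $\xi_x(U)=\mathbb 1\{U\le x\}-x$. Each $U_t$ is uniform and independent of the past.

**Lemma 1 (Fractional moment inequality).** *For every probability measure $\pi$ on $[0,1]$, every $\eta\in\mathbb R$ and every $\rho\in(0,1]$,*

$$\mathbb E\Big(\int e^{\eta\xi_x(U)}\pi(dx)\Big)^{\rho}\le\exp(\rho\sigma_\rho^2\eta^2/2).$$

*Proof.* By the reflection $(U,x)\mapsto(1-U,1-x)$ and by continuity, we may assume $\eta>0$ and $\rho<1$. Put

$$w=1-\rho,\qquad z=\rho\eta/2,\qquad \delta=\tfrac\rho2(\coth z-1/z)\in(0,\rho/2),\qquad r_\pm=\rho/2\pm\delta.$$

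Then $r_-+w+r_+=1$ and

$$r_-e^{z}+r_+e^{-z}=\rho\,\frac{\sinh z}{z}.\tag{7}$$

Let $k(x)$ be $x$ clipped to $[r_-,r_-+w]$, and let $Z=\int e^{\eta\xi_x(U)}\pi(dx)$. Hölder's inequality gives

$$\mathbb EZ^\rho\le\big(\mathbb EZe^{\eta k(U)}\big)^\rho\big(\mathbb Ee^{-\rho\eta k(U)/w}\big)^{w}.\tag{8}$$

For the first factor, let $\psi(x)=\mathbb Ee^{\eta(\xi_x(U)+k(U))}$ and $\psi_0=(e^\eta-1)/\eta$. Since $e^{\eta x}\psi(x)=e^\eta\int_0^xe^{\eta k}+\int_x^1e^{\eta k}$,

$$\frac d{dx}\Big[e^{\eta x}(\psi(x)-\psi_0)\Big]=(e^\eta-1)\big(e^{\eta k(x)}-e^{\eta x}\big).$$

This is nonnegative for $x\le r_-$ and nonpositive for $x\ge r_-$. By (7),

$$\psi(r_-)=e^{\eta w+z}(r_-e^z+r_+e^{-z})+\frac{e^{\eta w}-1}{\eta}=\psi_0 .$$

Hence $\psi\le\psi_0$ on $[0,1]$, and $\mathbb EZe^{\eta k(U)}\le\psi_0$.

For the second factor, the clipping interval has midpoint $1/2-\delta$. So (7) gives

$$\mathbb Ee^{-\rho\eta k(U)/w}=e^{-z(1-2\delta)/w}\Big(r_-e^z+w\frac{\sinh z}z+r_+e^{-z}\Big)=e^{-z(1-2\delta)/w}\,\frac{\sinh z}{z}.$$

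Substituting in (8),

$$\log\mathbb EZ^\rho\le\rho\log\frac{\sinh(\eta/2)}{\eta/2}+\rho(z\coth z-1)+w\log\frac{\sinh z}z .$$

Now use $\log(\sinh x/x)\le x^2/6$ and $x\coth x-1\le x^2/3$. The right-hand side is at most $\rho\eta^2/24+(1+\rho)z^2/6=\rho\sigma_\rho^2\eta^2/2$. □

**Lemma 2 (Finitely many moving thresholds).** *Let $x_{t,j}\in[0,1]$ be predictable for $j=1,\dots,N$, and let $S_{t,j}=\sum_{i\le t}\xi_{x_{i,j}}(U_i)$. For $\rho\in(0,1]$ and $b>0$,*

$$\mathbb P\Big(\max_{t\le n,\,j\le N}|S_{t,j}|>\sqrt{2n\sigma_\rho^2(\log N+b/\rho)}\Big)\le2e^{-b}.$$

*Proof.* Let $Z_t=N^{-1}\sum_je^{\eta S_{t,j}}$. Apply Lemma 1 with weights proportional to $e^{\eta S_{t-1,j}}$. It shows that

$$Z_t^\rho\exp(-t\rho\sigma_\rho^2\eta^2/2)\tag{9}$$

is a supermartingale starting at 1. For $\eta>0$, Ville's inequality gives, with probability at least $1-e^{-b}$,

$$S_{t,j}\le\frac{\log N+b/\rho}{\eta}+\frac{n\sigma_\rho^2\eta}{2}\quad\text{for all }t\le n,\ j\le N.$$

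Optimise $\eta$, and repeat with $-\eta$. □

**Lemma 3 (Many martingales with small variances).** *Consider countably many martingales $S^j$ that start at 0 and have increments bounded by 1 in absolute value. Let $V^j$ be their predictable quadratic variations at time $n$. Suppose $V^j\le V$ for all $j$ and $\sum_jV^j\le W$. If $\eta>0$ and $\eta x\ge2$, then*

$$\mathbb P\Big(\sup_{j}\max_{t\le n}|S^j_t|>x\Big)\le\frac WV\exp(V\eta^2e^\eta-\eta x).$$

*Proof.* Let $g=e^\eta-1-\eta\le\eta^2e^\eta/2$. A centred increment $\xi$ with $|\xi|\le1$ and variance $v$ satisfies $\mathbb Ee^{\pm\eta\xi}\le e^{gv}$. Hence $\mathbb E[\cosh(\eta S_n^j)e^{-gV^j}]\le1$, and

$$\mathbb E[\cosh(\eta S^j_n)-1]\le e^{gV}\,\mathbb E\big[(\cosh(\eta S^j_n)-1)e^{-gV^j}\big]\le e^{gV}\,\mathbb E[1-e^{-gV^j}]\le ge^{gV}\,\mathbb EV^j .$$

The sum over $j$ is at most $gWe^{gV}\le(W/V)e^{2gV-1}$. Apply Doob's inequality to each submartingale $\cosh(\eta S^j_t)-1$, and use $\cosh y-1\ge e^{y-1}$ for $y\ge2$. □

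**Proof of Theorem 3.1.** Transform the outcomes by a primitive of $u$. Almost surely no outcome lies in an interval on which this primitive is constant. The supremum of $|M_t|$ and the spread are therefore unchanged. We may thus assume that all densities are at most 1 on $\mathbb R$ and that $\int Q(1-Q)\,dy\le\Gamma/4$.

With $U_t=Q(y_t\mid d_t)$, the increment of $M_t(y)$ is almost surely $\xi_{Q(y\mid d_t)}(U_t)$. For $y'\le y\le y''$ and $t\le n$,

$$M_t(y')-n(y''-y')\le M_t(y)\le M_t(y'')+n(y''-y').\tag{10}$$

If $A<\infty$, the transformed outcomes lie in an interval of length $A$. Cut it into $\lceil nA\rceil$ equal cells. There are at most $nA$ interior endpoints, so Lemma 2, (5) and (10) give (3).

To prove (2), put

$$a=\log\Gamma,\quad b=\log(1/\alpha),\quad L=a+b+2,\quad R=\sqrt L,\quad p=e^{-R}.$$

If $a+b\ge6n$, then (2) is trivial by (6). So assume $a+b<6n$, which gives $L\le9n$.

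*Step 1: grid points with large variance.* The function $f=Q(1-Q)$ is unimodal and at most $1/4$. Among finitely many consecutive points of $p\mathbb Z$, choose one that maximises $f$. At every other point, $f$ is at most its average over the adjacent cell facing that maximiser. Hence

$$\sum_{y\in p\mathbb Z}f(y)\le\frac{\Gamma}{4p}+\frac14\le\frac\Gamma{2p}.$$

The predictable variations of $M_n(y)$, $y\in p\mathbb Z$, therefore sum to at most $W=n\Gamma e^R/2$.

Put $V=ne^{-2R}$. Call a grid point *active* from the first round in which its accumulated conditional variance, including that round, exceeds $V$. This time is predictable. At most $W/V\le\Gamma e^{3R}$ points become active.

Number these points in order of activation, breaking ties by position. Let $x_{t,j}=Q(y\mid d_t)$ once the $j$-th point $y$ is active, and let $x_{t,j}=0$ before that. Apply Lemma 2 with $N=\lfloor\Gamma e^{3R}\rfloor$, with $b'=b+\log4$, and with the $\rho$ that is optimal for $(a,b')$.

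Write $\lambda'=\lambda(a,b')$. By (5) and $\sigma_\rho^2\le1/4$, outside an event of probability $\alpha/2$ every sum over active rounds has absolute value at most

$$\sqrt n\sqrt{\lambda'^2+3R/2}\le\sqrt n(\lambda'+2)\le\sqrt n\big(\lambda(a,b)+3\big).$$

Here we used (6), which in particular gives $R\le\sqrt6\lambda'+\sqrt2$.

*Step 2: rounds before activation.* Apply Lemma 3 to the sums over these rounds, with $\eta=L/(3\sqrt n)\le R$ and $x=10\sqrt n$. We have $V\eta^2e^\eta\le R^4e^{-R}/9\le1$. Since $R\ge\sqrt2$, we also have $\eta x=10L/3\ge L+3R$. All these sums are thus at most $10\sqrt n$ in absolute value, outside an event of probability $(\Gamma/2)e^{1-L}\le\alpha/4$.

*Step 3: between grid points.* Let $p_k=p2^{-k}$, and let $k^*$ be the least $k\ge0$ with $p_k\le n^{-1/2}$. For $1\le k\le k^*$ put $\ell_k=L+R+2k$. Then $n^{-1/2}<2p_k$. Since $(R^2+R)e^{-R}\le1$ and $e^{-R}\le1/4$,

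$$p_k\ell_k\le(1+k/2)2^{-k}\le(3/4)^k.$$

Apply Lemma 3 to the centred counts of the cells of $p_k\mathbb Z$, with

$$V=np_k,\qquad W=n,\qquad \eta=\tfrac12\sqrt{\ell_k/V}\le\sqrt{p_k\ell_k}\le1,\qquad x=4\sqrt{V\ell_k}.$$

The failure probability is at most $e^{-\ell_k}/p_k=e^{-L}(2/e^2)^k$. These probabilities sum to less than $\alpha/4$.

Each point of $p_{k^*}\mathbb Z$ is reached from a point of $p\mathbb Z$ by adding at most one cell of each level. By (10), passing from $p\mathbb Z$ to $\mathbb R$ therefore costs at most

$$\Big(4\sum_{k\ge1}(3/4)^{k/2}+1\Big)\sqrt n\le27\sqrt n .$$

The three steps together give (2). □

**Proof of Proposition 3.2.** Case 1 follows from $4Q(1-Q)\le1$. With $K$ designs, take $u=\sum_dq(\cdot\mid d)$. In case 2, take $u=\min\{H,1/|y|\}$ on $(-1,1)$. In case 3, take $u=H$ and use $\int Q(1-Q)\,dy=\mathbb E|\varepsilon-\varepsilon'|/2$.

In case 4, $q(y\mid d')q(z\mid d)\le q(y\mid d)q(z\mid d')$ whenever $d\preceq d'$ and $y<z$. Integrating over $z>y$ gives $q(y\mid d')(1-Q(y\mid d))\le q(y\mid d)$. Symmetrically, $q(y\mid d')Q(y\mid d)\le q(y\mid d)$ when $d'\preceq d$.

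The essential supremum $u$ of the family therefore satisfies $u\le q/\min\{Q,1-Q\}$ at every design. So $u$ is locally integrable, and

$$4\int Q(1-Q)u\le4\int q\max\{Q,1-Q\}=3.\qquad\square$$

### A.3 Proof for the price of adaptivity

Lemma 4 identifies the variance left after the common term is removed. Lemma 5 constructs the policy. Both allow a total mass $w\le1$, which is needed for Theorem 3.5.

**Lemma 4 (Removing the common term).** *Let $w\in(0,1]$. Put $\widetilde U=U$ if $U\le w$, and $\widetilde U=(1+w)/2$ otherwise. For $x\in[0,w]$, let $\zeta_x=\xi_x(U)+\widetilde U-1/2$. Then*

$$\mathbb E\zeta_x=0,\qquad |\zeta_x|\le\tfrac12,\qquad \mathbb E\zeta_x^2=\frac{1-(1-w)^3}{12}.$$

*Let $Z$ be an independent uniform variable, and let $X$ be $Z-(1-w)/2$ clipped to $[0,w]$. Then $\mathbb E[\zeta_X\mid U]=0$.*

*Proof.* The variable $\xi_x(U)+U-1/2$ is uniform on $(-1/2,1/2)$, and $\zeta_x$ is its conditional expectation given $\widetilde U$. Conditioning removes variance $(1-w)^3/12$. For the last claim, use $\mathbb EX=w/2$ and $\mathbb P(X\ge U\mid U)=(1+w)/2-\widetilde U$. □

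A *discrete design of mass $w$* is a nondecreasing function $x:\{0,\dots,J\}\to[0,w]$ with $x(J)=w$. Its outcome is the least $j$ with $U\le x(j)$, and is void if $U>w$. For a sequence of such designs, put $S_t(j)=\sum_{i\le t}\xi_{x_i(j)}(U_i)$.

We consider two cases, each with a profile $\chi$ on $[0,1]$.

- **Case I.** Here $\rho\in(0,1)$, $w=1$ and $\chi(z)=\rho/2+(1-\rho)z$.
- **Case II.** Here $\rho=0$, $w\in(0,1]$, and $\chi(z)$ is $z-(1-w)/2$ clipped to $[0,w]$.

With $X=\chi(Z)$, define

$$v=\operatorname{Var}\mathbb E[\xi_X\mid U],\qquad s=\mathbb E\operatorname{Var}(\xi_X\mid U),\qquad \sigma^2=s+\rho v .$$

For an independent copy $X'$ of $X$,

$$v=\mathbb E[\min(X,X')-XX'],\qquad s=\mathbb E[X(1-X)]-v.\tag{11}$$

In Case I, $\mathbb E[\xi_X\mid U]$ equals $\pm1/2$ with total probability $\rho$, and is otherwise uniform on $(-1/2,1/2)$. This gives $v=v_\rho$ and $s=s_\rho$. In Case II, Lemma 4 gives $s=(1-(1-w)^3)/12$.

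**Lemma 5 (A matching policy).** *Fix either case and $\varepsilon>0$. Let $a\to\infty$ with $a=o(n)$, and put $\tau=\sqrt{2a/s}$. There are $J\le e^a$, a family of $O(e^a)$ discrete designs and a policy such that*

$$\mathbb P\Big(\max_{j<J}S_n(j)\ge(1-\varepsilon)\sqrt n\,\tau\sigma^2\Big)\ge(1-o(1))\exp\big(-(1+\varepsilon)\tau^2\rho^2v/2\big).$$

*Proof.* Fix a large integer $m$ and put

$$N=m^m,\qquad D=\lfloor a/\log N\rfloor,\qquad J=N^D,\qquad \eta=\tau/\sqrt n\to0.$$

Arrange $\{0,\dots,J-1\}$ in order as the leaves of an $N$-ary tree of depth $D$.

*The policy.* The policy works in stages, starting at the root. At the start of a stage, $S_t$ is constant on the current node. During the stage it stays constant on each child.

Before round $t$, give child $i$ a weight $\pi_i$ proportional to its value of $e^{\eta S_{t-1}}$, with $\sum_i\pi_i=1$. Use the design that equals 0 to the left of the node, $w$ to its right, and

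$$x_i=\lfloor m\,\chi(\pi_1+\dots+\pi_i)\rfloor/m$$

on child $i$. The stage ends as soon as some updated weight exceeds $1/m$. The policy then moves to a child of largest weight.

Let $T$ be the smaller of $n$ and the time at which stage $D$ ends. After $T$, use the design with $x(j)=0$ for all $j<J$, which leaves $S$ unchanged. At most $(m+1)^NN^D+1=O(e^a)$ designs are needed.

*Change of measure.* For $t\le T$, put

$$c_t=\sum_i\pi_i\xi_{x_i}(U_t),\qquad h_t=\log\sum_i\pi_ie^{\eta\xi_{x_i}(U_t)}=\eta c_t+\frac{\eta^2}2\sum_i\pi_i\big(\xi_{x_i}(U_t)-c_t\big)^2+O(\eta^3).$$

Let $\widetilde{\mathbb P}$ have density $\Lambda=\prod_{t\le T}(1+\rho\eta c_t)$ with respect to $\mathbb P$.

All weights in use are at most $1/m$, and $\chi$ is 1-Lipschitz. The law of $x_i$ under $\pi$ can therefore be coupled with $X$ to within $2/m$. By (11), its two variance components are $v+O(1/m)$ and $s+O(1/m)$.

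Under $\widetilde{\mathbb P}$, the conditional means of $h_t$ and $\log(1+\rho\eta c_t)$ are thus

$$\eta^2\big(\rho v+s/2+O(1/m+\eta)\big)\qquad\text{and}\qquad \eta^2\big(\rho^2v/2+O(1/m+\eta)\big).$$

Both variables are $O(\eta)$. Their centred sums up to $T$ are therefore of order $\tau=o(\tau^2)$ in probability.

Put $\theta=T/n$. Let $\mathcal E$ denote any term of size $O(1/m)+o_{\widetilde{\mathbb P}}(1)$, where the $O(1/m)$ constant depends only on $\rho$ and $w$. We have shown that

$$\tau^{-2}\sum_{t\le T}h_t=\theta\,\frac{\sigma^2+\rho v}{2}+\mathcal E,\qquad \tau^{-2}\log\Lambda=\theta\,\frac{\rho^2v}2+\mathcal E.\tag{12}$$

*A lower bound on the gain.* Let $k$ be the number of completed stages. Let $G$ be the value of $S_T$ on a best child of the node used in round $T$. Put

$$g=\eta G/\tau^2,\qquad \beta=k\log N/\tau^2\le s/2 .$$

Within a stage, $\eta$ times the gain on a best child equals $\log(N\max_i\pi_i)+\sum h_t$, where $\pi$ denotes the final weights. The logarithm is nonnegative. In a completed stage it is at least $\log(N/m)=(1-1/m)\log N$. Summing over stages and using (12),

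$$g\ge\beta+\theta\,\frac{\sigma^2+\rho v}2+\mathcal E.\tag{13}$$

*An upper bound on the gain.* We claim that, for each fixed $r\in(0,2)$,

$$rg\le\beta+\theta\,\frac{r^2\sigma^2+\rho v}{2}+\mathcal E.\tag{14}$$

Let $Z_T=J^{-1}\sum_{j<J}e^{r\eta S_T(j)}$. The best child contains a fraction at least $N^{-k-1}$ of the leaves, so $\log Z_T\ge r\eta G-(k+1)\log N$.

In Case I, optional stopping in (9) gives

$$\widetilde{\mathbb E}\big[\Lambda^{-1}Z_T^\rho e^{-T\rho\sigma^2r^2\eta^2/2}\big]\le1.$$

Markov's inequality and (12) yield (14).

In Case II, $\widetilde{\mathbb P}=\mathbb P$. By Lemma 4 and the moment bound used in Lemma 3,

$$\mathbb E\Big[Z_T\exp\Big(r\eta\sum_{t\le T}(\widetilde U_t-\tfrac12)-T\sigma^2(e^{r\eta}-1-r\eta)\Big)\Big]\le1 .$$

The sum over $t$ is of order $\sqrt n$ in probability, and $\eta\sqrt n=o(\tau^2)$. Markov's inequality again yields (14).

*The policy uses almost all $n$ rounds.* Subtracting (13) from (14) gives

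$$(r-1)g\le\theta\sigma^2(r^2-1)/2+\mathcal E.$$

Taking $r=1\pm m^{-1/2}$ shows that $g=\theta\sigma^2+\mathcal E'$, where $\mathcal E'$ denotes a term of size $O(m^{-1/2})+o_{\widetilde{\mathbb P}}(1)$. Then (13) gives $\beta\le\theta s/2+\mathcal E'$.

Either $\theta=1$, or $k=D$ and $\beta=s/2-o(1)$. In both cases $\theta=1+\mathcal E'$. Hence $G/(\sqrt n\tau)=g=\sigma^2+\mathcal E'$.

Take $m$ large enough. Then, with $\widetilde{\mathbb P}$-probability tending to one,

$$G\ge(1-\varepsilon)\sqrt n\,\tau\sigma^2\qquad\text{and}\qquad \log\Lambda\le(1+\varepsilon)\tau^2\rho^2v/2.$$

The second bound follows from (12) in Case I, and from $\Lambda=1$ in Case II. Integrating $\Lambda^{-1}$ over this event proves the lemma. □

**Proof of Theorem 3.4.** The upper bounds follow from Theorem 3.1 and (6). For the lower bound, put $L=\log(K/\alpha)$. By passing to subsequences, we may assume that $(\log K,\log(1/\alpha))/L\to(a_0,b_0)$.

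Fix $\varepsilon\in(0,1/2)$. We show that some DGP in $\mathscr C_K$ and some policy eventually satisfy

$$\mathbb P\Big(\Delta_n\ge(1-2\varepsilon)\,\lambda\big(\log K,\log(1/\alpha)\big)\Big)\ge\tfrac32\alpha.\tag{15}$$

If $a_0=0$, use one design and its median. Then (15) follows from the standard estimate

$$\mathbb P\big(\mathrm{Bin}(n,1/2)-n/2\ge x\sqrt n\big)=e^{-(2+o(1))x^2},\qquad 1\ll x\ll\sqrt n.$$

If $a_0>0$, let $\rho<1$ be the maximiser in (1) for $(a_0,b_0)$. Apply Lemma 5 with this $\rho$, with $w=1$ and with $a=(1-\varepsilon)a_0L$. The number of designs is eventually at most $K$. By (4),

$$\tau\sigma^2=\sqrt{1-\varepsilon}\;\lambda(a_0L,b_0L),\qquad \tau^2\rho^2v/2=(1-\varepsilon)b_0L.$$

The probability in Lemma 5 is at least $(1-o(1))e^{-(1-\varepsilon^2)b_0L}$. This eventually exceeds $3\alpha/2$; when $b_0=0$ we use $\alpha\le1/2$.

Finally, add independent uniform noise on $(-1/2,1/2)$ to the outcomes. They then have densities, and $M_n(j+1/2)=S_n(j)$. This proves (15). □

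### A.4 Proofs for given ambiguity sets

The policies below use latent variables. A randomised policy can draw these from their conditional law given the observed outcome, so they are policies in the sense of Section 2.

**Proof of Theorem 3.5.** Put $w=1-\kappa$ and $s=(1-\kappa^3)/12$. Label $y_t$ *fixed* with probability $l(y_t)/q(y_t\mid d_t)$, and *free* otherwise. This splits $M_n$ into two centred counting processes.

The variables equal to $y_t$ when it is fixed, and to $+\infty$ otherwise, are i.i.d. under every policy. By the classical DKW inequality, the fixed part is uniformly of order $\sqrt n$ in probability.

The free part is $\sum_t\xi_{x_t(y)}(U_t)$, where

$$x_t(y)=\int_{-\infty}^y\big(q(\cdot\mid d_t)-l\big)\in[0,w].$$

Here $U_t=x_t(y_t)$ for a free outcome. For a fixed outcome, $U_t$ is drawn uniformly from $(w,1)$.

*Upper bound.* Use the grid from the proof of Theorem 3.1 with $\Gamma=A$. Only $A^{1+o(1)}$ of its points are needed. Step 3 of that proof applies unchanged to the free counts, and costs $27\sqrt n$ outside an event of probability $\alpha/4$.

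At a grid point, Lemma 4 writes the free part as $\sum_t\zeta_{x_t(y)}-\sum_t(\widetilde U_t-1/2)$. The second sum does not depend on $y$ and is of order $\sqrt n$ in probability. The first has bounded increments with conditional variance $s$.

Since $\log A=o(n)$, the martingale Bernstein inequality and a union bound show that its largest absolute value on the grid is at most $(1+o(1))\sqrt{2ns\log A}$, with probability tending to one. All these estimates are uniform over DGPs and policies.

*Lower bound.* Apply Case II of Lemma 5 with $a=\log(A-2)$. Since $\int(u-l)\ge A-1\ge J+1$, there are consecutive intervals $I_0,\dots,I_J$, each of $(u-l)$-mass at least 1. Realise a discrete design with masses $m_0,\dots,m_J$ by the density

$$q=l+\sum_jm_j\,\frac{(u-l)\mathbb 1_{I_j}}{\int_{I_j}(u-l)}.$$

This density lies between $l$ and $u$. At the right endpoint of $I_j$, the free part equals $S_n(j)$. Its maximum is at least $(1-\varepsilon)\sqrt{2nsa}$ with probability tending to one, and the fixed part is negligible. □

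**Proof of Theorem 3.6.** The upper bound follows from Theorem 3.1 and Proposition 3.2. For the lower bound, fix a large $B$ and put $K=\lfloor\log H/\log B\rfloor$, so that $\log K\sim\log\log H$. Follow the proof of (15). If $a_0=0$, use the uniform density on $(0,1)$.

Otherwise the construction has discrete outcomes $j_t\in\{0,\dots,J\}$ with $J\le K$. Replace them by $y_t=B^{j_t-J}Z_t$, where the $Z_t$ are independent and uniform on $(0,1)$. The resulting densities are supported on $(0,1)$, nonincreasing there, and at most $B^J\le H$.

For each $j<J$, the difference $\mathbb 1\{y_t\le B^{j-J}\}-\mathbb 1\{j_t\le j\}$ is an indicator with conditional mean at most $1/B$. Apply Lemma 3 to the martingales $M_t(B^{j-J})-S_t(j)$, with

$$V=n/B,\quad W=KV,\quad \ell=\log(K/\alpha)+2,\quad \eta=\sqrt{\ell/V}\to0,\quad x=3\sqrt{V\ell}.$$

For large $n$, all of them are at most $3\sqrt{n\ell/B}$ in absolute value, outside an event of probability $Ke^{-\ell}<\alpha/2$. Combine this with the bound on $\max_jS_n(j)$ that gave (15), and use (6). With probability greater than $\alpha$,

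$$\Delta_n\ge\big(1-2\varepsilon-O(B^{-1/2})\big)\,\lambda\big(\log K,\log(1/\alpha)\big).$$

Letting $\varepsilon\to0$ and $B\to\infty$ completes the proof. □
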